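# Trading Memory for Time in Distributed Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marden, Young and Pao showed that agents who observe only their own payoffs can learn to maximize the sum of payoffs while each remembers one action, one payoff and one of two moods. We determine how fast this can be done with $K$ moods. Fix the action sets of $n\ge4$ players. Among time-homogeneous rules tuned to a horizon $T$, the least worst-case welfare loss over interdependent games is $\exp(-\Theta(\min\{K^2\log\log T,\ \log T\}))$, uniformly over all sufficiently large $K$ and $T$. Hence $\Theta\big(\sqrt{\log(1/\delta)/\log\log(1/\delta)}\big)$ moods are necessary and sufficient to reach loss $\delta$ in time polynomial in $1/\delta$. For two or three players the same tradeoff holds up to a factor $K^{o(1)}$ in the number of moods. The lower bound extends to every continuous nondecreasing objective that depends on more than one player's payoff, whereas Pareto optimality alone is attainable at a polynomial rate with a bounded number of moods.

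## I. Introduction

In game-theoretic control, each component of a system is given a local payoff and a rule for responding to it. The least demanding rules are payoff-based: a component sees only its own actions and the payoffs they produce. The designer would like such a rule to be small, to work quickly, and to bring the system close to its optimum. This paper concerns the extent to which these three goals are compatible.

Trial and error learning finds pure Nash equilibria [2], and a refinement selects efficient ones [3]. Average testing reaches Pareto efficient outcomes in generic two-player games [4]. The closest work to ours is that of Marden, Young and Pao [1]. Their rule keeps a benchmark action, a benchmark payoff and one of two moods, and its stochastically stable states maximize the sum of payoffs in every interdependent game. Later work adds communication to relax interdependence [5] and examines players who do not follow the rule [6].

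These results leave two questions open. The first is speed. Ramakrishnan and Ramaiyan [7] bound the mixing time of the rule of [1] from above. Kiremitci, Donmez and Sayin [8] obtain logarithmic regret, using a one-bit channel, growing counters and a parameter tuned to the welfare gap. Neither result limits what other small rules could do. The second question is the value of memory. Lower bounds from communication complexity [9] do not address it, since they apply equally to players with unlimited memory.

The wind farm of [1] shows the difficulty. Each turbine measures its own output. To choose between two settings with similar total output, the turbines must in effect add their measurements to high precision. The rule of [1] adds by multiplying probabilities: a player accepts payoff $u_i$ with probability $\epsilon^{1-u_i}$. This takes almost no memory, but its worst-case loss after $T$ periods is at least of order $1/\log T$ (Section VI). Signalling the measurements digit by digit is fast, but appears to require a separate mood for each digit position.

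Our contribution is the whole tradeoff between these extremes. For fixed action sets and at least four players, we give matching bounds, up to constants in the exponent, on the worst-case loss of time-homogeneous rules in interdependent games. The number of moods needed for a polynomial rate turns out to be slightly less than the *square root* of the number of binary digits of accuracy. An optimal rule therefore adds numbers even though no player can remember which digit is being added. We also show that the lower bound comes from weighing one player's payoff against another's. Pareto optimality by itself is not subject to it.

Several tools are borrowed. The lower bound adapts the counting argument of Dwork and Stockmeyer [10] for probabilistic automata, which rests on the Markov chain tree theorem [11]. Deciding by a contest between rare events goes back to Hellman and Cover [12] and Freivalds [13]. Multiplying acceptance probabilities is the device of [1], [3]. Signalling through payoffs is familiar from completely uncoupled learning [14], and comparing sums by their leading digits is familiar from communication complexity [15]. For two and three players we use Behrend's idea of certifying equality of vectors through Euclidean norms [16], which was brought to communication protocols in [17].

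## II. Background

### A. Games

The players are $N=\{1,\dots,n\}$, where $n\ge2$. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements, and $\mathcal A=\prod_i\mathcal A_i$. These sets are fixed throughout. The positive constants $c,C$, and those implicit in asymptotic notation, depend only on them unless stated otherwise, and may change from line to line. Logarithms are natural.

A game is a list of utility functions $U_i:\mathcal A\to[0,1)$. The *welfare* of a profile is $W(a)=\sum_iU_i(a)$. A game is *generic* if every $U_i$ is injective. Generic games satisfy the following condition from [1].

**Definition 1** (Interdependence). *A game is interdependent if for each $a\in\mathcal A$ and each nonempty $J\subsetneq N$ there are $i\notin J$ and $a'_J$ with $U_i(a'_J,a_{-J})\ne U_i(a)$.*

### B. Learning Rules

**Definition 2** ($K$-mood rule). *The state of player $i$ is a triple $[\bar a_i,\bar u_i,m_i]$, consisting of a benchmark action, a benchmark payoff, and a mood with at most $K$ possible values. In each period $t=0,1,\dots$ she does the following, using private randomness.*

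- *She draws an action $a_i$ from a distribution determined by her state, and observes $u_i=U_i(a)$.*
- *From a distribution determined by her state, $a_i$ and $u_i$, she draws a new benchmark action, a new mood, and a decision either to keep $\bar u_i$ or to replace it by $u_i$.*

The distributions may be arbitrary functions of their arguments. They may depend on the player, the action sets and the horizon, but not otherwise on the game or on $t$. The benchmark payoff is stored exactly. It can only be kept or replaced because a freely writable real number would be an unlimited memory. The rule of [1] is a $2$-mood rule.

Given a rule, a game and an initial state, the *loss* at horizon $T$ is

$$\max_{a\in\mathcal A}W(a)-\frac1T\sum_{t=0}^{T-1}\mathbb E\,W(a(t)).$$

## III. The Tradeoff Between Memory, Time and Welfare

Define

$$\Lambda(K,T)=\min\{K^2\log\log T,\ \log T\}.$$

**Theorem 1.** *There are positive constants $c,C,K_0,T_0$ such that the following hold for all $T\ge T_0$.*

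*(i) Let $n\ge2$ and $K\ge1$. For every $K$-mood rule and every initial state, there is a generic game in which the loss at horizon $T$ is at least $e^{-C\Lambda(K,T)}$.*

*(ii) Let $n\ge4$ and $K\ge K_0$. There is a $K$-mood rule whose loss at horizon $T$ is at most $e^{-c\Lambda(K,T)}$ in every interdependent game and from every initial state.*

Solving the two inequalities for $K$ gives the memory requirement.

**Corollary 2.** *Let $n\ge4$, $0<\delta<1$ and $T\ge\max\{T_0,\delta^{-1/c}\}$. The least number of moods that guarantees loss at most $\delta$ at horizon $T$, in all interdependent games and from all initial states, is*

$$\Theta\left(1+\sqrt{\frac{\log(1/\delta)}{\log\log T}}\right).$$

The form of $\Lambda$ has a simple explanation. A player's payoffs affect the process only through about $K^2$ transition probabilities. For $K\le\log T$, each of these can convey about $\log\log T$ bits within $T$ periods. Part (i) makes this count precise. Part (ii) shows that a constant fraction of all these bits can be used.

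The theorem is a worst-case statement, and the game in (i) depends on the rule and on $T$. It is therefore consistent with stochastic stability in each fixed game. The rules in (ii) use more prior knowledge than that of [1], namely each player's index and all the action sets. We do not optimize the dependence of the constants on $\mathcal A$.

## IV. Proof of Theorem 1

We first recall the tree formula and prove the lower bound. We then reduce the upper bound to the comparison of two profiles, and construct a procedure for that task.

### A. Background on Trees

Let $Q$ be an irreducible stochastic matrix on $S$ states. The Markov chain tree theorem [11] says that the stationary probability $\mu(\omega)$ is proportional to the sum, over spanning trees directed toward $\omega$, of the product of the entries of $Q$ along the $S-1$ edges. Consequently, if $Q'$ is stochastic with stationary distribution $\mu'$, then

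$$e^{-\eta}Q\le Q'\le e^{\eta}Q\ \text{ entrywise}\quad\Longrightarrow\quad\mu'\le e^{2S\eta}\mu.\tag{1}$$

### B. Proof of Part (i)

Fix a rule and an initial state. To put all games on one state space, replace each benchmark payoff by a label in $\mathcal A\cup\{*\}$. The label is the profile at which that payoff was received, or $*$ if it is the initial value. Let $z_i$ be the resulting state of player $i$.

The pair $(z(t),a(t))$ is a Markov chain on $S\le CK^n$ states. Its initial distribution $\nu_0$ does not depend on the game, and its transition matrix is

$$P\big((z,a),(z',a')\big)=\prod_iq_i(z_i,a;z_i',a_i').$$

Here $q_i$ is the probability that player $i$ moves to $z_i'$ and then chooses $a_i'$. We call $q_i$ her *table*. It has $E\le CK^2$ entries and depends on the game only through $U_i$. Put $\sigma=3/(20ST)$.

**Lemma 3.** *Let $G,G'$ differ only in the payoffs of player $i$. Suppose each has a profile whose welfare exceeds that of all others by at least $\Delta$, and that these two profiles are different. If her tables satisfy*

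$$|\log(q_i+\sigma)-\log(q_i'+\sigma)|\le\frac1{2S}\tag{2}$$

*in every entry, then the loss is at least $\Delta/60$ in one of the two games.*

*Proof:* Put $\rho=3/T$ and $\eta=1/(2S)$. Let $\nu$ be the mixture of $\nu_0$, with weight $19/20$, and the uniform distribution. Define

$$Q(\omega,\omega')=(1-\rho)P(\omega,\omega')+\rho\,\nu(\omega'),$$

and define $Q'$ likewise from $G'$. By (2), $P'\le e^\eta P+(e^\eta-1)\sigma$ entrywise. Since $\rho\,\nu(\omega')\ge\sigma$, it follows that $Q'\le e^\eta Q$. By symmetry $Q\le e^\eta Q'$, so (1) gives $\mu'\le e\mu$.

Suppose both losses are below $\Delta/60$. In each game, the expected number of the first $T$ periods spent away from the optimum is then below $T/60$. Since $\mu=\rho\sum_{t\ge0}(1-\rho)^t\nu P^t$, the mass that $\mu$ puts away from the optimum of $G$ is at most

$$\frac1{20}+\frac{\rho T}{60}+(1-\rho)^T<0.15.$$

The same holds for $\mu'$ and $G'$. The optimum of $G'$ thus has mass above $0.85$ under $\mu'$ and below $0.15$ under $\mu$. This contradicts $\mu'\le e\mu$. ■

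Fix distinct profiles $\alpha,\beta$ and an integer $M\ge2$, and put $\Delta=1/(8M)$. For $s,s'\in\{1,\dots,M\}$, define the game $G(s,s')$ by

$$U_1(\alpha)=\tfrac12+2s\Delta,\qquad U_2(\beta)=\tfrac12+(2s'+1)\Delta.$$

All other payoffs are fixed numbers in $(0,1/(2n))$. They are distinct for each player and satisfy $\sum_{i\ne1}U_i(\alpha)=\sum_{i\ne2}U_i(\beta)$. These games are generic. The optimum is $\alpha$ if $s>s'$ and $\beta$ otherwise, always with margin at least $\Delta$.

Each entry of $\log(q_1+\sigma)$ lies in a fixed interval of length $\log(2/\sigma)$. Divide that interval into $D=\lceil2S\log(2/\sigma)\rceil$ equal pieces, and take $M=D^E+1$. Player 1's table depends only on the first index of the game. Hence there are indices $s<s'$ whose tables fall in the same piece in every entry. Lemma 3, applied to $G(s,s)$ and $G(s',s)$, gives loss at least $1/(480M)$. If $K\le\log T$, then $\log M\le CK^2\log\log T$.

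Next take $M=2$. The distribution of $a(0)$ is the same in $G(1,1)$ and $G(2,1)$, so in one of them $a(0)$ is suboptimal with probability at least $1/2$. This gives loss at least $1/(32T)$ for every $K$. Since $\Lambda=\log T$ when $K>\log T$, the two bounds prove part (i). □

### C. From Comparisons to Learning

Suppose every game comes with a *ranking*, that is, a total preorder on $\mathcal A$. We first work in a model with explicit communication.

**Definition 3** (Comparison procedure). *An incumbent profile $a$ and a challenger $b$ are fixed. Each player has a memory with at most $\kappa$ values, which starts at a designated value. In each round, player $i$ updates her memory at random using the pair $(U_i(a),U_i(b))$, and her memory then determines a bit. Everyone learns the OR of these bits and updates again. Certain memory values mean that the player has halted and accepts or rejects.*

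*We call $\kappa$ the size. The procedure has time $\tau$ and error $\theta$ if the following holds with probability at least $1-\theta$, for every game and all $a,b$: the players halt together within $\tau$ rounds, all accepting if $b$ ranks strictly above $a$ and all rejecting otherwise.*

A player can *announce* a bit by sending it while the others send zero.

**Lemma 4.** *Suppose there is a procedure of size $\kappa$, integer time $\tau\ge1$ and error $\theta\in(0,1/2]$. Then there is a rule with at most $C\kappa$ moods such that, in every interdependent game and from every initial state,*

$$\Pr\big(a(t)\text{ is not top-ranked}\big)\le C\sqrt\theta\qquad\text{for all }t\ge(\tau/\theta)^C.$$

*Proof:* Let $F=3+2(n-1)|\mathcal A|$. A player's mood contains a slot number in $\{1,\dots,F\}$, a recorded action, a challenger action $b_i$, the procedure's memory, an active/idle status, and a bounded number of flags. Slot numbers advance cyclically, and one cycle is a *frame*.

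- **Slot 1.** She plays $\bar a_i$. She records the action actually played and stores the payoff as $\bar u_i$. No other slot changes $\bar u_i$.
- **Slot 2.** She repeats the recorded action. If her payoff differs from $\bar u_i$, she draws her next slot number uniformly at random.
- **Slot 3.** If active, she plays $b_i$ and makes the first update of a round, using $\bar u_i$ and the current payoff. If idle, she plays $\bar a_i$.
- **Remaining slots.** There are two broadcasts, described below. The first carries the procedure's bit, which is zero for an idle player. The second carries a fresh random *restart* bit. Its bias is chosen so that the OR of $n$ such bits is one with probability $p=\theta/\tau$.
- **End of the frame.** An active player completes the round. If she has halted, she becomes idle, and sets $\bar a_i=b_i$ if she accepts. Then any player who received a restart draws $b_i$ uniformly, resets the procedure's memory and becomes active.

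A broadcast consists of $n-1$ sweeps through a fixed list of all profiles $e\in\mathcal A$. Initially a player is flagged if her bit is one. In the slot for $e$, flagged players play $e_i$ and the others play $\bar a_i$. An unflagged player who sees a payoff other than $\bar u_i$ becomes flagged at the end of the sweep. Her final flag is the bit she receives.

Finally, in every slot except slot 2, a player *trembles* with probability $\xi=\theta^2/\tau$, replacing the prescribed action by a uniform one.

*Synchronization.* Once all players are in slot 1 together, their slot numbers agree forever, because slot 2 then always repeats the profile of slot 1. We show that this happens within $H=n(F+2)$ periods with probability at least $\xi^C$, from any state.

Fix a profile $e$, and let $J$ be the set of players whose slot number equals that of player 1. If $J\ne N$, choose $i\notin J$ and $e'_J$ with $U_i(e'_J,e_{-J})\ne U_i(e)$. We prescribe the random events as follows. Each player outside slot 2 trembles to her action in $e$, and each random draw of a slot returns the slot that would have come next anyway. From the second period on, the profile is then $e$.

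Wait for the first period, from the third on, in which $i$ is in slot 2. The members of $J$ are not in slot 2, so in this period let them tremble to $e'_J$ instead. Player $i$ sees a changed payoff. Let her draw the next slot number of $J$. Thus $J$ grows within $F+2$ periods.

After at most $n-1$ such stages and at most $F$ further periods, everyone is in slot 1. We have prescribed a bounded number of events, each of conditional probability at least $\xi/|\mathcal A|$ or $1/F$. This proves the claim. Repeating it, the players are synchronized by time $(\tau/\theta)^C$ except with probability $\theta$.

*Play after synchronization.* Consider a frame without trembles. Slot 1 sets $\bar u_i=U_i(\bar a)$ for all $i$. In a broadcast, an empty flagged set stays empty. By interdependence at $\bar a$, a nonempty proper flagged set grows in each sweep. So both broadcasts compute the OR. In particular, a restart begins a correct simulation of the procedure with a uniform challenger, whatever the previous moods were.

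Put $w=\lceil\tau\theta^{-3/2}\rceil$. Consider the window formed by the frame containing $t$ and the preceding $w$ frames. After increasing $C$, we may assume that synchronization occurred by time $t-F(w+1)$. A tremble occurs in the window with probability $O(w\xi)=O(\sqrt\theta)$. For the process without trembles in the window, we have the following bounds.

(a) Two restarts fall within $\tau$ frames of each other with probability $O(wp\cdot\tau p)=O(\sqrt\theta)$.

(b) A restart falls in the last $\tau+1$ frames with probability at most $2\theta$.

(c) Some comparison begun in the window would fail, if left to run for $\tau$ rounds, with probability $O(wp\theta)=O(\sqrt\theta)$.

(d) No restart in the first $w$ frames proposes a top-ranked challenger with probability at most $(1-p/|\mathcal A|)^w=O(\sqrt\theta)$.

Outside these events, the benchmark profile becomes top-ranked and remains so. In the last frame everyone is idle and no one is flagged, so that profile is played throughout. ■

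### D. Comparing Two Sums

Fix a base $B\ge2$ and a number of digits $d$. Rank profiles by $V(a)=\sum_i\lfloor B^dU_i(a)\rfloor$. A top-ranked profile is within $nB^{-d}$ of the maximum welfare. By Lemma 4, a procedure for this ranking yields a rule with loss at most

$$nB^{-d}+C\sqrt\theta+\frac{C(\tau/\theta)^C}{T}.\tag{3}$$

Let $x_{i\ell}$ be the $\ell$th digit of $U_i(b)$ minus the $\ell$th digit of $U_i(a)$. Define

$$R_0=0,\qquad R_\ell=BR_{\ell-1}+\sum_ix_{i\ell}.$$

Then $R_d=V(b)-V(a)$ and $|R_d-B^{d-\ell}R_\ell|<nB^{d-\ell}$. If $|R_\ell|\ge n$, the verdict is therefore given by the sign of $R_\ell$.

Write $[R]$ for the point of $\{-n,\dots,n\}$ nearest to an integer $R$. It suffices to compute $[R_1],[R_2],\dots$ in turn, stopping at $\pm n$ or at the last digit, and to accept if the final value is positive. Only a bounded number has to be carried from one digit to the next.

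A digit may be too large to store, so we compute each step by a random vote. Suppose the carried value is $R$, where $|R|<n$. Put $y_i=x_{i\ell}+BR/n$ and $R'=\sum_iy_i$, so that $[R']$ is the next value to carry. Fix $\epsilon\in(0,1)$. In a *trial*, player 1 announces a uniform guess $g\in\{-n,\dots,n\}$. Each player then consents independently with probability $\epsilon^{r_i(g)}$, where

$$r_i(g)=4nB-2gy_i+g^2/n.\tag{4}$$

If all consent, $g$ is a *vote*.

**Lemma 5.** *A trial produces a vote with probability at least $\epsilon^{9n^2B}$. Given that it does, each value other than $[R']$ has probability at most $\epsilon$.*

*Proof:* Since $|y_i|\le2B$, we have $0\le r_i(g)\le9nB$. This proves the first claim. For the second,

$$\sum_ir_i(g)=4n^2B-(R')^2+(g-R')^2.$$

As $R'$ is an integer, the value at any $g\ne[R']$ exceeds the value at $[R']$ by at least one. ■

To toss her coin, a player needs the position $\ell$. The next lemma allows $m^2$ positions with memories of size $O(m)$. Part of the position is supplied by the state she leaves, and the rest by the state she enters.

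**Lemma 6.** *Let $n\ge4$, $m=2^h\ge2$, $d=m^2$ and $\epsilon\le1/(4nm)$. There is a procedure of size $Cm$ that halts after at most $Cm^5\epsilon^{-9n^2B}$ rounds in expectation, and gives the wrong verdict with probability at most $4nm^2\epsilon^m$.*

*Proof:* At each position, the players collect votes in blocks of $m$ until a block is unanimous, and carry its value forward. By Lemma 5, a block is entirely correct with probability at least $1-2nm\epsilon\ge1/2$. It is unanimous and wrong with probability at most $2n\epsilon^m$. Thus a position takes at most two blocks in expectation, and is decided wrongly with probability at most $4n\epsilon^m$. Summing over positions gives the error bound.

It remains to implement this. Each player has a *tape*, which holds a binary word of length at most $h$ and so has fewer than $2m$ values. Write the position as a pair $\ell=(j,k)$ of $h$-bit words. The words $j$ and $k$ and the vote counter occupy the tapes of three players. The other tapes are empty. A holder can increment or reset her word and announce an overflow.

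Everything else takes a bounded number of values: the carried value, the guess, the first vote of the block, the identities of the holders, the current instruction and some flags. All players keep this control information and update it from announcements.

Three operations take $O(h)$ rounds and need no further counter.

- **Move.** The holder repeatedly announces and deletes her first bit. A player whose tape was empty appends these bits, and announces when her tape is full.
- **Copy.** This is the same, except that the holder rotates each announced bit to the end of her word. When the receiver's tape is full, the holder's word has been restored.
- **Compare.** One player announces her word while rotating it. The other announces hers while deleting it, and announces when her tape is empty. A flag records any disagreement.

To obtain player $i$'s coin, first move any word she holds to an empty tape. There is one because $n\ge4$. Then perform the following steps.

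1. Copy $j$ to her tape.
2. In a single memory update, she draws a uniform $h$-bit word $k'$, tosses the coin (4) for position $(j,k')$, records the outcome, and overwrites $j$ by $k'$.
3. Compare $k'$ with $k$, emptying her tape. If they agree, she announces the outcome. Otherwise return to step 1.

Step 2 is allowed because its distribution depends only on her old memory and her two payoffs. Each attempt succeeds with probability $1/m$, and given success the coin has the required bias. The stored position and the vote counter are never lost.

A trial therefore takes $O(mh)$ rounds in expectation. The expected number of trials is at most $m^2\cdot2m\cdot\epsilon^{-9n^2B}$. Since $h\le m$, the time bound follows. ■

### E. Proof of Part (ii)

Put $L=\log T$. For a small constant $c_1\in(0,1)$, let $m$ be the largest power of two not exceeding $c_1\min\{K,\sqrt{L/\log L}\}$. Then $m\ge2$ if $K_0$ and $T_0$ are large enough. Set

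$$B=\lceil L^{1/4}\rceil,\qquad\epsilon=e^{-L^{2/3}},\qquad\theta=B^{-m^2}.$$

All the estimates below are uniform in $K$, because $m\le\sqrt L$.

For large $T$ we have $\epsilon\le1/(4nm)$. Also $m\log B=o(L^{2/3})$, so the error probability in Lemma 6 is at most $\theta/2$. The expected number of rounds is $\exp(O(L^{11/12}))=T^{o(1)}$. By Markov's inequality, the procedure has error $\theta$ and time $\tau=T^{o(1)}/\theta$.

Our choices give

$$\frac{c_1^2}{16}\,\Lambda(K,T)\le\log\frac1\theta\le c_1^2L.$$

Choose $c_1$ so small that the rule from Lemma 4 has at most $K$ moods, and that $(\tau/\theta)^C\le T^{1/2}$ for large $T$. By (3), the loss is $O(\sqrt\theta+T^{-1/2})$. Since $\log\log T\le\Lambda\le\log T$, this is at most $e^{-c\Lambda}$ for large $T$. This completes the proof. □

## V. Relaxing the Assumptions

### A. Two or Three Players

Lemma 6 uses three players to hold data while a fourth reads a digit. With fewer players we obtain nearly the same result.

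**Theorem 7.** *Let $n\ge2$. There are positive constants $c,C,K_0,T_0$ with the following property. For $K\ge K_0$ and $T\ge T_0$, some $K$-mood rule has loss at most $e^{-c\Lambda(K',T)}$ at horizon $T$, in every interdependent game and from every initial state, where $K'=Ke^{-C\sqrt{\log K}}$.*

Together with Theorem 1(i), this shows that a polynomial rate takes $(\log T)^{1/2+o(1)}$ moods for every $n\ge2$.

*Proof:* Let $X=\{0,\dots,2^h-1\}^h$ and $m=|X|=2^{h^2}$. Index the $d=m^2$ digit positions lexicographically by $(s,k)\in X^2$, and call $s$ the *row*.

Each player has a register for one vector with $h$ nonnegative entries below $2^{h+1}$. She also stores a bounded number of integers of magnitude $2^{O(h)}$. The size is thus $2^{h^2+O(h)}$. By announcing one entry at a time, two players can swap registers, add one to the other, or compute an inner product, in $2^{O(h)}$ rounds.

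*Reading a position.* For player $i$ to read position $(s,k)$, swap registers so that she holds $k$ and another player holds $s$. She replaces $k$ by $j=s+k$, and the players record $s\cdot j$.

In one update she then draws $k'\in X$ uniformly, forms $s'=j-k'$, and overwrites $j$ by $k'$. If $s'\notin X$, she records failure. Otherwise she records $\|s'\|^2$ and the bounded datum required from position $(s',k')$, which is specified below. The players now evaluate

$$\|s-s'\|^2=\|s\|^2+\|s'\|^2-2\,s\cdot j+2\,s\cdot k'.$$

Every term on the right is available, although $s'$ and $j$ are no longer stored. The result is zero exactly when $k'=k$, which has probability $1/m$. In that case the read succeeds and she again holds $k$.

Otherwise $k$ is lost but $s$ is not. The players begin a new *pass* through row $s$, using a saved copy of the value they carried into that row.

*Choice of $h$.* Put $L=\log T$. The rules below have at most $2^{h^2+Ch}$ moods. Take the largest $h\ge1$ for which this bound is at most $K$ and $2^{(h-1)^2}\le\sqrt L$. Then

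$$\min\{Ke^{-C\sqrt{\log K}},\sqrt L\}\le m\le\min\{K,L^{1/2+o(1)}\}.\tag{5}$$

*Case 1: $m>L^{1/8}$.* Use base $B=2$, and let the datum be $x_{i\ell}\in\{-1,0,1\}$ itself. It is announced after a successful read, so the verdict is always correct. A pass succeeds with probability at least $m^{-nm}$. The expected time is therefore $e^{O(m\log m)}=T^{o(1)}$.

Take $\theta$ to be a small negative power of $T$. Markov's inequality and (3) give loss at most $n2^{-m^2}+T^{-c}$. In this case $\log L\le8\log K$. Hence (5) gives $m^2\ge\Lambda(K',T)$, once the constant in $K'$ is large enough.

*Case 2: $m\le L^{1/8}$.* Use $B=\lceil L^{1/4}\rceil$ and $\epsilon=e^{-\sqrt L}$, and let the datum be the coin (4). At each position, run one trial for each of the $2n-1$ hypothetical carried values $R$ with $|R|<n$. Carry forward the guess made for the actual value. Once the carried value is $\pm n$, leave it unchanged, but still run all the trials in the row. Begin a new pass whenever a read fails or a player withholds consent.

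Every completed pass consists of the same list of trials. The probability of completing it with given guesses is a product over those trials. Conditional on completion, the guesses are therefore independent votes as in Lemma 5. So the verdict is wrong with probability at most $4n^2m^2\epsilon$. For large $T$ this is at most $\theta/2$, where $\theta=B^{-m^2}$.

A pass succeeds with probability at least $(m^{-n}\epsilon^{9n^2B})^{2nm}=\exp(-O(L^{7/8}))$. We may thus take $\tau/\theta=T^{o(1)}$, and (3) gives loss $O(\sqrt\theta+T^{-1/2})$. By (5), $\log(1/\theta)\ge\frac14K'^2\log L$.

In both cases the claimed bound follows, on taking $K_0$ large enough that $K'\ge1$ and then taking $T_0$ large. ■

We do not know whether the gap between $K$ and $K'$ is necessary for two or three players.

### B. Other Objectives

Welfare maximization is one route to Pareto optimality, and one might hope for a cheaper one. Let $\Phi:[0,1]^n\to\mathbb R$ be continuous and nondecreasing. Define the loss using $\Phi(U_1(a),\dots,U_n(a))$ in place of $W(a)$. Call $\Phi$ *dictatorial* if it depends on at most one coordinate.

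**Theorem 8.** *Let $n\ge2$.*

*(i) If $\Phi$ is not dictatorial, then Theorem 1(i) holds for $\Phi$, with $C$ depending also on $\Phi$.*

*(ii) There is a constant $K_0$ such that, for all large $T$, some $K_0$-mood rule has the following property in every interdependent game and from every initial state. In all but an expected fraction $T^{-c}$ of the first $T$ periods, the profile played is Pareto optimal and maximizes $U_1$.*

Any player can take the role of player 1. So among these objectives, exactly the dictatorial ones can be learned at a worst-case polynomial rate with a bounded number of moods.

*Proof:* For (ii), rank profiles lexicographically by $(U_1,\dots,U_n)$. A top-ranked profile has both required properties. The players announce in turn whether they gain or lose from the challenger, and the first strict preference decides. If there is none, they reject. This procedure has bounded size and time and never errs. Apply Lemma 4 with $\theta$ a small negative power of $T$.

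For (i), work in the open cube. An *$i$-line* is a line on which only coordinate $i$ varies. The range of $\Phi$ on such a line is an interval. Let $O_i$ be the union of the interiors of these intervals over all $i$-lines. At least two of the open sets $O_i$ are nonempty. We claim that two of them intersect.

Suppose not, and take $\lambda\in O_i$. On a $k$-line with $k\ne i$, either $\Phi$ is constant or its range misses the open set $O_i$. In both cases the sign of $\Phi-\lambda$ is constant along the line. That sign therefore depends only on $u_i$, and it takes both positive and negative values. Similarly, for $\lambda'\in O_j$ with $j\ne i$, the sign of $\Phi-\lambda'$ depends only on $u_j$ and takes both values. Say $\lambda<\lambda'$. We can then choose $u_i$ and $u_j$ so that $\Phi<\lambda$ and $\Phi>\lambda'$ at once, a contradiction.

Hence there are players $i\ne j$, vectors $v,w$, and an interval $I=[\gamma_0,\gamma_0+\gamma]$ with $\gamma>0$ that lies in the interior of the ranges of both $\Phi(\cdot,v_{-i})$ and $\Phi(\cdot,w_{-j})$. Perturb $v$ so that $v_k\ne w_k$ for all $k$. Shrink $I$ to exclude the values $\Phi(w_i,v_{-i})$ and $\Phi(v_j,w_{-j})$. Note that $\gamma_0>\Phi(0)$.

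Given $M$, put $\Delta=\gamma/(2M+1)$ and define $G(s,s')$ as follows.

- At $\alpha$ the payoffs are $(x_s,v_{-i})$, with $x_s$ chosen so that $\Phi=\gamma_0+2s\Delta$.
- At $\beta$ the payoffs are $(y_{s'},w_{-j})$, with $y_{s'}$ chosen so that $\Phi=\gamma_0+(2s'+1)\Delta$.
- The remaining payoffs are fixed, distinct, smaller than all of those above, and so close to zero that $\Phi<\gamma_0$.

These games are generic. Their optima and margins are as in Section IV-B, and the first index affects only player $i$, whose payoffs do not depend on the second. The proof of Lemma 3 does not use the form of the objective. The argument of Section IV-B therefore applies with $i$ in place of player 1. ■

## VI. Illustrative Examples

We first place the rule of [1] on the scale of Theorem 1, and then trace one comparison.

### A. The Two-Mood Rule

For every choice of its parameters, the rule of [1] has worst-case loss $\Omega(1/\log T)$. To see this, take $M\ge4$ and consider the games $G(s,s)$ and $G(s+1,s)$ of Section IV-B. They differ only in $u=U_1(\alpha)\le3/4$, which changes by $2\Delta$. Choose $s$ so that neither value of $u$ equals player 1's initial benchmark payoff.

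Each entry $q$ of her table is a number in $[0,1]$, the same in both games, multiplied by $1$, $\epsilon^{1-u}$ or $1-\epsilon^{1-u}$. In the second case, the derivative of $\log(q+\sigma)$ with respect to $u$ is nonnegative and at most

$$\log(1/\epsilon)\min\{1,\epsilon^{1/4}/\sigma\}\le4\log(1/\sigma).$$

In the third case its absolute value is at most $1/(1-u)\le4$. Since $S$ is a constant when $K=2$, condition (2) holds with $\Delta$ of order $1/\log T$. Lemma 3 gives the claim.

By Theorem 7, any prescribed power of $1/\log T$ can be achieved with a larger constant number of moods. By Theorem 1(i), no constant number achieves a power of $1/T$.

### B. A Comparison with a Carry

Let $n=2$, $B=10$ and $d=2$. Suppose the incumbent pays $(0.50,0.50)$ and the challenger pays $(0.69,0.32)$. The first digits give $R_1=1-2=-1$. This favors the incumbent, but $|R_1|<2$, so the comparison continues.

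At the second position, $y_1=9-5=4$ and $y_2=2-5=-3$. The exponents in (4) add up as follows.

| Guess $g$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $r_1(g)+r_2(g)$ | 168 | 163 | 160 | 159 | 160 |

The most likely vote is $g=1=R_2$, on which the challenger is correctly accepted. Neither player has stored a digit in her mood or announced one.
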